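# Generalized gamma mixtures can cross Ω(K log K) times: the thresholds of maximum likelihood SAR classification

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we ask how often the maximum likelihood (ML) label can switch along the amplitude axis when two classes are modeled by $K$-component mixtures of generalized gamma distributions (GΓD). If the components differ only in scale, or only in shape, there are fewer than $2K$ switches. We prove that no linear bound holds for the third parameter, the power. For large $K$, two mixtures can cross $cK\log K$ times, even if all components share their shape and scale and their powers lie in a prescribed short interval. We also prove a matching upper bound for parameters in a compact box and bounded amplitudes. There, if the power may vary, the largest number of switches with relative likelihood contrast at least $e^{-P}$ is $2K+\Theta(P\log P)$ for all sufficiently large $P\leqslant K$. The same construction gives sums of $n$ hyperbolic tangents with $\Omega(n\log n)$ sign changes.

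**Keywords:** *Generalized gamma distribution, finite mixtures, supervised classification, decision thresholds, Descartes' rule of signs, harmonic sums.*

## 1. INTRODUCTION

A thematic class in a high resolution synthetic aperture radar (SAR) image often contains several kinds of terrain. Krylov and Zerubia [1] therefore describe its amplitude probability density function (pdf) by a finite mixture of GΓDs [2]. They prove that such mixtures are identifiable, and their classifier starts by giving each pixel the label with the largest pdf. This step cuts the amplitude axis into intervals. Identifiability guarantees that different mixtures have different pdfs, but it does not tell us how many intervals there can be.

For familiar models the answer is linear in the number $K$ of components. For scale mixtures of gamma or Nakagami pdfs this follows from Descartes' rule of signs [3]. For Gaussian, and hence lognormal, mixtures it follows from the zero count of Kalai, Moitra and Valiant [4]. The Wronskian method of Koiran, Portier and Tavenas [5] gives a cubic bound for GΓD components with a common power. Different powers lead to sums of double exponentials. Binyamini et al. [6] recently pointed out that for such sums the Wronskians no longer reduce to rational functions. In the other direction, Polyanskiy and Wu [7] found mixtures with quadratically many modes, but their components are freely chosen strongly log-concave pdfs. We know of no published superlinear example for GΓD mixtures.

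Here we show that the power parameter alone can produce $cK\log K$ thresholds. We also determine how much likelihood contrast such thresholds can have, which shows that the construction has the optimal order at its level of contrast.

Section 2 states the lower bound (proof in Appendix A). Section 3 gives the two-sided estimate at a prescribed contrast (proof in Appendix B). Section 4 compares the result with related models (derivations in Appendix C), and Section 5 concludes.

## 2. CROSSINGS OF GENERALIZED GAMMA MIXTURES

With power $\nu>0$, shape $\kappa>0$ and scale $\sigma>0$, the GΓD pdf is

$$\mathcal G(r|\nu,\kappa,\sigma)=\frac{\nu}{\sigma\Gamma(\kappa)}\left(\frac r\sigma\right)^{\kappa\nu-1}\exp\left[-\left(\frac r\sigma\right)^{\nu}\right],\qquad r>0. \tag{1}$$

A *$K$-mixture* is a convex combination of at most $K$ such pdfs. A function *alternates $m$ times* if it takes nonzero values of alternating signs at $m+1$ increasing points. The *number of thresholds* of the ML rule for class pdfs $p_1,p_2$ is the largest $m$ for which $p_1-p_2$ alternates $m$ times.

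We use Descartes' rule in the following form [3, Part V]: a nonzero linear combination of $m$ real exponentials has at most $m-1$ real zeros. If only $\sigma$ varies among the components of two $K$-mixtures, then $p_1-p_2$ is a positive function times such a combination in the variable $r^\nu$. If only $\kappa$ varies, the same holds in the variable $\log r$. In both cases there are at most $2K-1$ thresholds. The power behaves differently.

**Theorem 1.** Fix $\kappa,\sigma>0$ and $0<\nu_-<\nu_+$. There is $c>0$ such that, for every sufficiently large $K$, there are $K$-mixtures $p_1,p_2$ with the following properties:

- every component has shape $\kappa$, scale $\sigma$ and power in $[\nu_-,\nu_+]$;
- both $p_1-p_2$ and the difference of the two distribution functions alternate at least $cK\log K$ times on $(0,\sigma)$.

For example, the components can all be Weibull pdfs as close as we wish to one Rayleigh pdf.

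To explain the mechanism, put $x=\log(\sigma/r)$. The distribution function of (1) is $\Phi(\nu x)$, where

$$\Phi(u)=\sum_{k\geqslant0}a_ke^{-(\kappa+k)u} \tag{2}$$

and

$$a_k=\frac{(-1)^k}{k!\,(\kappa+k)\,\Gamma(\kappa)}. \tag{3}$$

Any finite linear combination of these functions can be rewritten as

$$\sum_j q_j\Phi(\nu_jx)=\sum_{k\geqslant0}a_k\,f\big((\kappa+k)x\big),\qquad f(u)=\sum_jq_je^{-\nu_ju}. \tag{4}$$

The right side is a harmonic sum in the sense of [8], that is, a superposition of dilated copies of one function $f$.

With $O(n)$ terms, $f$ can be a sharply peaked bump multiplied by an oscillation whose frequency in $\log u$ has order $n$. The $k$th copy then dominates all the others on a window of relative width of order $1/k$, where it contributes about $n/k$ sign changes. The same $O(n)$ components serve every window, and summing over $k$ gives $n\log n$.

The argument needs very little information about the coefficients (3).

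**Lemma 1.** Let $\kappa>0$ and $0<\nu_-<\nu_+$. Let $\Phi$ be given for $u>0$ by (2), where $(a_k)$ is any bounded real sequence with $|a_k|\geqslant e^{-k^2}$ for all large $k$. There are $c,C>0$ such that, for every sufficiently large $n$, one can find $\nu_0,\dots,\nu_{2n}\in[\nu_-,\nu_+]$ and $w_0,\dots,w_{2n}\in\mathbb R$ satisfying:

(i) the $w_j$ are nonzero and alternate in sign, $\sum_j w_j=0$ and $\sum_j|w_j|=2$;

(ii) $F(x)=\sum_jw_j\Phi(\nu_jx)$ alternates at least $cn\log n$ times, at points of $[cn^{4/5},Cn]$ where $|F|\geqslant e^{-Cn}$.

Lemma 1 and Theorem 1 are proved in Appendix A.

## 3. ML-CLASSIFICATION THRESHOLDS AT A GIVEN CONTRAST

A change of label matters less when the two likelihoods are almost equal. We measure their separation by the *contrast*

$$\Delta(r)=\frac{p_1(r)-p_2(r)}{p_1(r)+p_2(r)},$$

which is the difference of the posterior probabilities under equal priors.

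Fix a maximal amplitude $R>0$ and a parameter box

$$\mathcal B=[\nu_-,\nu_+]\times[\kappa_-,\kappa_+]\times[\sigma_-,\sigma_+]\subset(0,\infty)^3,\qquad \nu_-<\nu_+.$$

The shape and scale intervals may be single points. Let $N(K,P)$ be the largest $m$ for which there are two $K$-mixtures with parameters in $\mathcal B$, and points $0<r_0<\dots<r_m\leqslant R$, such that the values $\Delta(r_i)$ alternate in sign and $|\Delta(r_i)|\geqslant e^{-P}$. The mixing proportions are unrestricted.

**Theorem 2.** There are positive constants $c,C,P_0$, depending only on $\mathcal B$ and $R$, such that

$$2K+cP\log P\ \leqslant\ N(K,P)\ \leqslant\ 2K+CP\log P \tag{5}$$

whenever $P_0\leqslant P\leqslant K$. The upper bound holds for all $K\geqslant1$ and $P\geqslant2$.

The proof is in Appendix B. Its upper bound uses Jensen's formula, a standard way of counting zeros that is applied to mixtures in [7].

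In particular, $N(K,K)=\Theta(K\log K)$. Estimate (5) also locates the failure of the linear count. As $K\to\infty$ with $P_0\leqslant P\leqslant K$, we have $N(K,P)\sim2K$ if and only if $P=o(K/\log K)$. Thus, within a fixed box and amplitude range, a superlinear number of switches requires extremely small contrast.

## 4. COMPARISON WITH RELATED MODELS

Table 1 collects bounds that put no restriction on contrast, amplitude or parameter range. The upper bounds in its last three rows are routine consequences of [5] and are derived in Appendix C.

**Table 1:** Largest number of ML thresholds for two classes with $K$ components each, for large $K$.

| Component model | Number of thresholds |
|---|---|
| GΓD, only $\sigma$ or only $\kappa$ varies | at most $2K-1$ [3] |
| Gaussian or lognormal | at most $4K-2$ [4] |
| GΓD with a common power (gamma, Nakagami) | $O(K^3)$ |
| GΓD, only $\nu$ varies | **at least $cK\log K$**, at most $4(2K)^{2K}$ |
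| General GΓD | **at least $cK\log K$**, at most $4(2K)^{2K}$ |

The thresholds of Theorem 1 cannot be explained by changes of the dominant component. In the variable $\log r$, the second derivative of the log-ratio of two weighted GΓD components vanishes at most once or identically. Two distinct weighted components therefore cross at most three times. By the Hart–Sharir bound for such families of functions [9], the largest of the $2K$ weighted components changes only $O(K\alpha(K))$ times, where $\alpha$ is the inverse Ackermann function. Theorem 1 exceeds this count through cancellation between the classes.

Lemma 1 also applies to neural networks with one input and one hidden layer.

**Corollary.** There is $c>0$ such that, for all large $n$, some function $\sum_{j=0}^{2n}w_j\tanh(s_jx)$ with $s_j\in[1,2]$ alternates at least $cn\log n$ times on $x>0$.

Indeed, $\Phi(u)=1/(1+e^u)$ has the form (2) with $\kappa=1$ and $a_k=(-1)^k$. Apply Lemma 1 on $[2,4]$ and put $s_j=\nu_j/2$. Since $\tanh(u/2)=1-2\Phi(u)$ and $\sum_j w_j=0$, the sum equals $-2F(x)$.

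## 5. CONCLUSIONS

We have shown that the number of ML thresholds between two GΓD mixtures is not bounded by any constant multiple of the number of parameters. The power parameter, which distinguishes this model from the Nakagami-gamma one, suffices to produce $cK\log K$ thresholds. For a compact box with varying power, bounded amplitudes and contrast at least $e^{-P}$ with $P_0\leqslant P\leqslant K$, the worst-case excess over $2K$ has exact order $P\log P$.

These results are asymptotic, and the constants have not been optimized. We have not determined the unrestricted maximum, which remains between $cK\log K$ and $4(2K)^{2K}$.

## APPENDIX A. PROOF OF LEMMA 1 AND THEOREM 1

Constants in this appendix depend only on $\kappa$, $\nu_\pm$ and $(a_k)$. Let $A=\sup_k|a_k|$, and choose $k_0\geqslant1$ such that $|a_k|\geqslant e^{-k^2}$ for $k\geqslant k_0$.

**The oscillating bump.** Put $h=(\nu_+-\nu_-)/2$ and $\nu_j=\nu_-+jh/n$ for $0\leqslant j\leqslant2n$. With $T_n$ the Chebyshev polynomial, define

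$$Q(t)=(1-t)^n\,T_n(2t-1)=\sum_{j=0}^{2n}q_jt^j.$$

All $2n$ roots of $Q$ are positive, so the $q_j$ are nonzero and alternate in sign. Moreover,

$$\sum_j q_j=Q(1)=0,\qquad \sum_j|q_j|=|Q(-1)|=2^nT_n(3)\leqslant12^n.$$

The weights $w_j=2q_j/\sum_i|q_i|$ therefore satisfy (i).

Let $f$ be as in (4), and write $\tilde F(x)=\sum_jq_j\Phi(\nu_jx)$. Since $f(u)=e^{-\nu_-u}Q(e^{-hu/n})$, for $v>0$ we have

$$f(nv)=e^{-n\rho(v)}\cos\big(n\theta(v)\big), \tag{6}$$

where

$$\rho(v)=\nu_-v-\log(1-e^{-hv}),\qquad \theta(v)=\arccos(2e^{-hv}-1).$$

Neither function depends on $n$. We have $\rho''>0$ and $\theta'>0$, and $\rho$ tends to infinity at $0$ and at $\infty$. Let $v_*$ be the minimum point of $\rho$. There are constants $0<b\leqslant B$ such that, on $J=[v_*/2,\,3v_*/2]$,

$$b(v-v_*)^2\leqslant\rho(v)-\rho(v_*)\leqslant B(v-v_*)^2,\qquad\theta'(v)\geqslant b. \tag{7}$$

Put $\eta=\frac18\sqrt{b/B}\leqslant\frac18$.

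**One copy dominates on each window.** Fix an integer $k$ with $k_0\leqslant k\leqslant n^{1/5}$, and set

$$\lambda=\kappa+k,\qquad d=\frac{v_*}{4\lambda},\qquad V_k=\Big\{v:\ |v-v_*|\leqslant\frac{\eta v_*}{\lambda}\Big\}\subset J.$$

For $v\in V_k$, identity (4) becomes

$$\tilde F(nv/\lambda)=\sum_{l\geqslant0}a_lf(nv_l),\qquad v_l=\frac{\kappa+l}{\lambda}\,v=v+(l-k)\frac v\lambda.$$

The series converges absolutely. For $l\neq k$,

$$|v_l-v_*|\geqslant|l-k|\frac{v_*}{2\lambda}-\frac{v_*}{8\lambda}\geqslant|l-k|\,d.$$

By (7), $\rho(v_*\pm d)-\rho(v_*)\geqslant bd^2$. Convexity of $\rho$ on $(0,\infty)$ then gives

$$\rho(v_l)-\rho(v_*)\geqslant|l-k|\,bd^2.$$

On the other hand, $\rho(v)-\rho(v_*)\leqslant B\eta^2v_*^2/\lambda^2=bd^2/4$. Hence $\rho(v_l)-\rho(v)\geqslant|l-k|\,bd^2/2$, and (6) yields

$$\Big|\tilde F(nv/\lambda)-a_ke^{-n\rho(v)}\cos\big(n\theta(v)\big)\Big|\leqslant 2Ae^{-n\rho(v)}\sum_{i\geqslant1}e^{-inbd^2/2}. \tag{8}$$

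Because $k\leqslant n^{1/5}$, the number $nbd^2/2$ is at least a positive constant times $n^{3/5}$, while $|a_k|\geqslant e^{-n^{2/5}}$. For large $n$, uniformly in $k$ and $v$, the right side of (8) is therefore at most $\frac12|a_k|e^{-n\rho(v)}$.

Call $v\in V_k$ *extremal* if $n\theta(v)\in\pi\mathbb Z$. At consecutive extremal points of $V_k$, the values $\tilde F(nv/\lambda)$ have opposite signs. At each of them,

$$|F(nv/\lambda)|\geqslant 2\cdot12^{-n}\,|\tilde F(nv/\lambda)|\geqslant12^{-n}\exp\Big(-n^{2/5}-n\max_J\rho\Big)\geqslant e^{-Cn}.$$

**Counting.** By (7), $V_k$ contains at least $2nb\eta v_*/(\pi\lambda)-1$ extremal points. In the variable $x=nv/\lambda$, the window $V_k$ becomes

$$nv_*\Big[\frac1\lambda-\frac\eta{\lambda^2},\ \frac1\lambda+\frac\eta{\lambda^2}\Big].$$

These intervals lie in $[cn^{4/5},Cn]$ for suitable $c,C$. They are pairwise disjoint, since

$$\frac1\lambda-\frac1{\lambda+1}\geqslant\frac1{2\lambda^2}>\frac{2\eta}{\lambda^2}.$$

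List the extremal points of all windows in increasing order of $x$. After discarding at most one point per window, the signs of $F$ alternate along the whole list. The number of remaining points is at least

$$\sum_{k=k_0}^{\lfloor n^{1/5}\rfloor}\left(\frac{2nb\eta v_*}{\pi(\kappa+k)}-2\right)=\frac{2b\eta v_*}{5\pi}\,n\log n-O(n).$$

This proves Lemma 1. ∎

**Passing to mixtures.** Integrating the series of $s^{\kappa-1}e^{-s}/\Gamma(\kappa)$ from $0$ to $(r/\sigma)^\nu$ gives (2) with coefficients (3). These coefficients satisfy the assumptions of Lemma 1. Define

$$p_1=\sum_{w_j>0}w_j\,\mathcal G(\cdot|\nu_j,\kappa,\sigma),\qquad p_2=\sum_{w_j<0}|w_j|\,\mathcal G(\cdot|\nu_j,\kappa,\sigma).$$

By (i), both are $(n+1)$-mixtures. The difference of their distribution functions at $r=\sigma e^{-x}$ is $F(x)$, so

$$F'(x)=-r\big(p_1(r)-p_2(r)\big).$$

Apply the mean value theorem between consecutive points from (ii). It shows that $F'$ alternates at least $cn\log n-1$ times, at points where $|F'|\geqslant2e^{-Cn}/(Cn)$. Taking $n=K-1$ and decreasing $c$ proves Theorem 1. ∎

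We record the contrast for later use. For $r\leqslant\sigma$ we have $r\,(p_1+p_2)(r)\leqslant2\nu_+/\Gamma(\kappa)$. Thus there is a constant $C_1\geqslant2$ such that all these alternation points satisfy

$$r\leqslant\sigma e^{-cn^{4/5}},\qquad|\Delta(r)|>e^{-C_1n}. \tag{9}$$

## APPENDIX B. PROOF OF THEOREM 2

**Lower bound.** Fix $\kappa=\kappa_-$ and $\sigma=\sigma_-$, and put $\bar\nu=(\nu_-+\nu_+)/2$. Apply Appendix A on the interval $[\bar\nu,\nu_+]$ with $n=\lfloor P/C_1\rfloor$. For large $P$ we have $n+1\leqslant P\leqslant K$. By (9), we obtain two $(n+1)$-mixtures whose contrast alternates at least $cn\log n-1$ times, at points of $(0,R]$ where $|\Delta|>e^{-P}$.

Each further component can add one alternation. Suppose that class 1 wins at the leftmost chosen point. Replace $p_2$ by

$$(1-\varepsilon)p_2+\varepsilon\,\mathcal G(\cdot|\nu,\kappa,\sigma),$$

where $\nu\in(\nu_-,\bar\nu)$ is smaller than all powers used so far. For small $\varepsilon>0$, the signs and strict inequalities at the chosen points persist. As $r\to0$, the new component dominates all the others, so $\Delta(r)\to-1$. This supplies a new leftmost point, at which $\Delta<-e^{-P}$.

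The case where class 2 wins is symmetric, so successive additions go to the two classes in turn. After $2(K-n-1)$ additions, both pdfs are still $K$-mixtures. Hence, for large $P$,

$$N(K,P)\geqslant cn\log n-1+2(K-n-1)\geqslant2K+c'P\log P.$$

**Upper bound.** Take two $K$-mixtures and a list of points as in the definition of $N(K,P)$. Use the variable $x=1+\log(R/r)\geqslant1$. Without merging equal components, write

$$D(x)=r\,(p_1-p_2)(r)=\sum_jc_j\exp\big(-\mu_jx-\beta_je^{-\nu_jx}\big),$$

$$S(x)=r\,(p_1+p_2)(r)=\sum_j|c_j|\exp\big(-\mu_jx-\beta_je^{-\nu_jx}\big).$$

There are at most $2K$ terms, with $\mu_j=\kappa_j\nu_j$ and $\beta_j=(eR/\sigma_j)^{\nu_j}$. All $\mu_j$ and $\beta_j$ are bounded by a constant $A\geqslant1$ depending only on $\mathcal B$ and $R$. At the listed points, $|D|\geqslant e^{-P}S$. Put

$$X=\max\Big\{2,\ \frac{P+\log(2A)}{\nu_-}\Big\}=O(P).$$

*Points with $x>X$.* Here $\beta_je^{-\nu_jx}<e^{-P}/2$. Since $e^t-1\leqslant2t$ on $[0,1]$,

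$$\Big|\sum_jc_je^{-\mu_jx}-D(x)\Big|<e^{-P}S(x).$$

At these listed points the exponential sum therefore has the same sign as $D$. By Descartes' rule, there are at most $2K$ of them.

*Points with $1\leqslant x\leqslant X$.* Let $L=\sum_j|c_j|$. The function $D$ is entire, and $|D(z)|\leqslant Le^A$ for $\operatorname{Re}z\geqslant0$. At any listed point $x_*\leqslant X$,

$$|D(x_*)|\geqslant e^{-P}S(x_*)\geqslant Le^{-P-AX-A}.$$

Jensen's formula on the disc $|z-x_*|\leqslant x_*$ shows that $D$ has at most

$$\frac{P+AX+2A}{\log2}=O(P)$$

zeros in $|z-x_*|\leqslant x_*/2$.

Cover $[1,X]$ by $O(\log P)$ intervals of the form $[u,3u/2]$. In each interval that contains listed points, take $x_*$ to be the smallest one. The others lie in $[x_*,3x_*/2]$, and consecutive ones are separated by zeros of $D$. Each interval thus contains $O(P)$ listed points.

The whole list has at most $2K+O(P\log P)$ points, which proves (5). ∎

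## APPENDIX C. DERIVATION OF THE GENERAL UPPER BOUNDS

Let $Z(g)$ denote the number of distinct real zeros of $g$. We use the following consequence of [5, Theorem 9]. If $f_1,\dots,f_m$ are linearly independent real analytic functions on $\mathbb R$, and $W_j$ is the Wronskian of the first $j$ of them, then

$$Z(f_1+\dots+f_m)\leqslant m-1+2\sum_{j=1}^mZ(W_j).$$

Assume $p_1\neq p_2$ and put $y=\log r$. After choosing a basis among the components, we can write $r(p_1-p_2)$ as a sum of $m\leqslant2K$ linearly independent functions

$$f_i(y)=c_i\exp(\mu_iy-\beta_ie^{\nu_iy}).$$

Their Wronskians are not identically zero, by analyticity. The ratio $f_i^{(s)}/f_i$ is a polynomial of degree $s$ in $e^{\nu_iy}$. Hence $W_j/(f_1\cdots f_j)$ is a combination of at most $j^j$ real exponentials, and $Z(W_j)\leqslant j^j-1$. The number of thresholds is therefore at most

$$2\sum_{j=1}^mj^j\leqslant4(2K)^{2K}.$$

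If all powers equal $\nu$, then $W_j/(f_1\cdots f_j)$ is a polynomial of degree at most $j(j-1)/2$ in $e^{\nu y}$, and the bound becomes $O(K^3)$.

## 6. REFERENCES

[1] V. A. Krylov and J. Zerubia, "Generalized gamma mixtures for supervised SAR image classification," in *Proceedings of GraphiCon*, 2010.

[2] E. W. Stacy, "A generalization of the gamma distribution," *Ann. Math. Statist.*, vol. 33, pp. 1187–1192, 1962.

[3] G. Pólya and G. Szegő, *Problems and Theorems in Analysis II*, Springer, Berlin, 1976.

[4] A. T. Kalai, A. Moitra, and G. Valiant, "Efficiently learning mixtures of two Gaussians," in *Proceedings of STOC*, 2010, pp. 553–562.

[5] P. Koiran, N. Portier, and S. Tavenas, "A Wronskian approach to the real τ-conjecture," *J. Symbolic Comput.*, vol. 68, pp. 195–214, 2015. Theorem numbering follows arXiv:1205.1015.

[6] G. Binyamini, A. Kiro, A. Logunov, D. Novikov, and D. Zakharov, "Estimating the number of real zeros of linear combinations of radicals of polynomials," arXiv:2609.02871, 2026.

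[7] Y. Polyanskiy and Y. Wu, "Self-regularizing property of nonparametric maximum likelihood estimator in mixture models," arXiv:2008.08244, 2020.

[8] P. Flajolet, X. Gourdon, and P. Dumas, "Mellin transforms and asymptotics: harmonic sums," *Theoret. Comput. Sci.*, vol. 144, pp. 3–58, 1995.

[9] S. Hart and M. Sharir, "Nonlinearity of Davenport–Schinzel sequences and of generalized path compression schemes," *Combinatorica*, vol. 6, pp. 151–177, 1986.
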